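# How Many Density Derivatives Can Be Cross-validated?

Claude

*Autonomous unpublished manuscript*

SUMMARY

Least squares cross-validation with the normal kernel is studied for the $k$th derivative of a fixed smooth density, when $k\to\infty$ with $\limsup k/\log_2n<1$. Under a mild growth condition on the derivatives, the method passes from asymptotically optimal to worse than the zero estimator at $k\sim\frac12(\log_2n)^{1/2}$. In the transition its efficiency has a Bernoulli limit. Past the transition the selected bandwidth has a Gumbel limit law, with normalizing constants which do not involve the sample size. Under stronger conditions, the largest local minimizer is shown to lose efficiency at the same threshold, though by at most a factor 4, and a simple modification of the criterion is shown to be optimal whenever $k\log k=o(\log n)$.

*Keywords*: CROSS-VALIDATION; DENSITY DERIVATIVES; EXTREME VALUES; KERNEL ESTIMATORS

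## 1. INTRODUCTION

Härdle *et al.* (1990) extended least squares cross-validation to the $k$th derivative of a density and proved it asymptotically optimal for each fixed $k$. Their numerical work gave conflicting signals about the effect of increasing $k$. The criterion had a sharper minimum for the first derivative than for the density, which they connected with the greater stability of cross-validation in harder problems. Yet for one data set its global minimum lay at an unusably small bandwidth. They also preferred the normal kernel, because the criterion involves the kernel's $2k$th derivative, while doubting its merits for large $k$. These observations suggest a question. For how many derivatives does the method work on a sample of size $n$?

The later theory known to us keeps $k$ fixed. The relative rate of convergence of the selected bandwidth is $n^{-1/(4k+10)}$; see Jones (1992) and Chacón and Duong (2013), and see Wu (1997) for faster selectors. Taken at face value, this rate suggests that cross-validation works until $k$ is of order $\log n$.

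We show that, for the normal kernel and for densities with $\log\int(f^{(j)})^2=o(j^2)$, the limit is instead asymptotic to

$$k^*=\tfrac12(\log_2n)^{1/2}.$$

We locate the transition precisely enough to give the limiting probability of failure, and we find the limit distribution of the bandwidth beyond it. The fault lies with the criterion, since under a stronger growth condition another selector is optimal for all $k\to\infty$ with $k=o(\log n/\log\log n)$.

Two lines of earlier work are close in spirit. Hall and Marron (1991) approximated the cross-validation function for $k=0$ by a Gaussian process in order to explain its local minima. Cavalier and Golubev (2006) and Lucka *et al.* (2018) showed that unbiased risk estimation becomes unstable as an inverse problem becomes more ill posed. We know of no earlier threshold or limit law in the order of the derivative.

Section 2 describes the mechanism and Section 3 gives examples. The results are stated in Section 4 and proved in Section 5.

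## 2. CROSS-VALIDATION FOR DERIVATIVES OF HIGH ORDER

Let $X_1,\ldots,X_n$ be a sample from a density $f$ for which $R_j=\int(f^{(j)})^2$ is finite for all $j\ge0$. With $\phi$ the standard normal density, the estimator and the criterion are

$$\hat f_h^{(k)}(x)=n^{-1}h^{-k-1}\sum_i\phi^{(k)}\{(x-X_i)/h\},$$

$$\mathrm{CV}_k(h)=\int(\hat f_h^{(k)})^2-\frac{2(-1)^k}{n(n-1)h^{2k+1}}\sum_{i\ne j}\phi^{(2k)}\{(X_i-X_j)/h\}.$$

Almost surely $\mathrm{CV}_k$ is analytic, tends to $\infty$ as $h\to0$ and eventually increases to 0 as $h\to\infty$. It therefore has a global minimizer $\hat h$ and a largest local minimizer $\check h$. Define

$$I(h)=\int(\hat f_h^{(k)}-f^{(k)})^2,\qquad \mathrm{eff}(h)=\inf_{t>0}I(t)\big/I(h).$$

The estimator which is identically zero has error $R_k$.

Like Chiu (1991), we work with Fourier transforms. Let $\psi$ and $\psi_n$ be the true and empirical characteristic functions, and put

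$$\mathrm d\mu=\omega^{2k}\,\mathrm d\omega/2\pi,\qquad z=h^2\omega^2,\qquad\kappa=e^{-z/2}.$$

The integrated squared bias and the leading variance term are

$$B(h)=\int(1-\kappa)^2|\psi|^2\,\mathrm d\mu,\qquad V(h)=\frac1n\int\kappa^2\,\mathrm d\mu=\frac{\Gamma(k+\frac12)}{2\pi nh^{2k+1}}.$$

Let $A=B+V$, and let $b$ be the unique solution of $B(b)=V(b)$. Since $B$ increases and $B(h)/h^4$ decreases,

$$V(b)\le\inf A\le A(bk^{1/k})\le(k^{4/k}+k^{-2})V(b).\tag{1}$$

Write $\eta_j=e^{\mathrm i\omega X_j}-\psi$ and

$$\ell=2\,\mathrm{Re}\{\bar\psi(\psi_n-\psi)\},\qquad q=\{n(n-1)\}^{-1}\sum_{i\ne j}\eta_i\bar\eta_j.$$

By Parseval's identity,

$$\mathrm{CV}_k(h)=\int\Big(\kappa^2|\psi_n|^2-2\kappa\,\frac{n|\psi_n|^2-1}{n-1}\Big)\mathrm d\mu.\tag{2}$$

The fraction equals $|\psi|^2+\ell+q$. Hence

$$I=B+S-M,\qquad \mathrm{CV}_k+\int(|\psi|^2+\ell)\,\mathrm d\mu=B+S+L-2Q,\tag{3}$$

where

$$S=\int\kappa^2|\psi_n-\psi|^2\mathrm d\mu,\quad M=\int\kappa(1-\kappa)\ell\,\mathrm d\mu,\quad L=\int(1-\kappa)^2\ell\,\mathrm d\mu,\quad Q=\int\kappa q\,\mathrm d\mu.$$

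The important term is $Q$. Put $N=n(n-1)/2$. For small $h$ the standard deviation of $2Q/V$ is close to $\rho(h)$, defined by

$$\rho(h)^2=\frac{4R_0}{NV^2}\int\kappa^2\omega^{2k}\mathrm d\mu=\frac{16\pi nR_0h}{n-1}\,\frac{\Gamma(2k+\frac12)}{\Gamma(k+\frac12)^2}=8\sqrt{2\pi}\,R_04^kh\,\{1+O(k^{-1}+n^{-1})\}.\tag{4}$$

The last step is the duplication formula. The factor $4^k$ comes from moving all $2k$ derivatives on to a single kernel.

The following heuristic guides the proofs. With $Z=2Q/(\rho V)$, the criterion behaves like $B+V(1-\rho Z)$ plus a constant. Since $V$ is very steep, a single bandwidth appreciably below $b$ with $\rho Z>1$ will attract the global minimum. The process $Z$ decorrelates over distances $k^{-1/2}$ in $\log h$, so its largest values are near $(\log k)^{1/2}$. Failure should therefore begin when $\rho(b)^2\log k$ reaches 1. Since $b$ is roughly $n^{-1/(2k)}$, this happens when $\log n$ is about $k^2\log16$, that is, near $k=k^*$.

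## 3. EXAMPLES

For a normal density, corollary 2 shows that the sample size at which the $k$th derivative can first be cross-validated efficiently is, up to a factor $e^{o(k)}$,

$$n_k=(4\sqrt2\cdot4^k\log k)^{2k+5}.$$

Let $j\to\infty$ with $e^{cj}n_j\le n\le e^{-cj}n_{j+1}$ for a small $c>0$. Three consecutive orders then behave quite differently.

(a) For $k=j$, the efficiency of $\hat h$ tends to 1.

(b) For $k=j+1$, the efficiency tends to 0, but the relative error $I(\hat h)/R_k$ still tends to 0.

(c) For $k=j+2$, the relative error tends to $\infty$.

Härdle *et al.* (1990) simulated from the extreme value density, for which $|\psi|^2=\pi\omega/\sinh(\pi\omega)$. Here $R_0=\frac14$ and $\log R_j=O(j\log j)$, so all the conditions on $f$ in Section 4 hold. Past the threshold, $\hat h$ is asymptotic to $(2\sqrt{2\pi}\,4^k\log k)^{-1}$.

Their sample size of 750 gives $k^*\approx1.5$, and even $n=10^{12}$ gives only $k^*\approx3.2$. This suggests that the effect is relevant to low orders. However, our results are limits as $k\to\infty$, and we make no claim about their numerical accuracy for small $k$.

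## 4. THEORETICAL RESULTS

Throughout, $f$ is fixed with every $R_j$ finite, and $k=k_n$ satisfies

$$k\to\infty,\qquad\limsup k/\log_2n<1.\tag{5}$$

Limits of random variables are in probability unless stated otherwise. Put

$$y(h)=\frac1{16\sqrt{2\pi}\,R_04^kh},\qquad a_k=\log\frac{\sqrt{2k}}{\pi\log k},\qquad G(x)=\exp(-e^{-x}).$$

In the limit, cross-validation is either fully efficient or completely inefficient.

*Theorem 1.* If $y(b)-a_k\to x\in[-\infty,\infty]$, then $\mathrm{eff}(\hat h)$ converges in distribution to a variable which equals 1 with probability $G(x)$ and 0 otherwise.

By passing to subsequences, it follows that $\hat h$ is asymptotically optimal if and only if $y(b)-a_k\to\infty$. The next theorem says what is selected on the other side of the transition.

*Theorem 2.* If $y(b)-a_k\to-\infty$, then $P\{y(\hat h)-a_k\le x\}\to G(x)$ for every $x$. In particular,

$$8\sqrt{2\pi}\,R_04^k(\log k)\,\hat h\to1.$$

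Moreover $I(\hat h)/V(\hat h)\to1$.

To this accuracy the bandwidth does not depend on $n$, and depends on $f$ only through $\int f^2$.

*Corollary 1.*

(a) If $k\le k^*-\log\log n$, then $\mathrm{eff}(\hat h)\to1$.

(b) If $\log R_j=o(j^2)$ and $\liminf k/k^*>1$, then theorem 2 applies, $\mathrm{eff}(\hat h)\to0$ and $I(\hat h)/R_k\to\infty$.

*Corollary 2.* Let $f$ be normal. If $\liminf(n/n_k)^{1/k}>1$, then $\mathrm{eff}(\hat h)\to1$. If $\limsup(n/n_k)^{1/k}<1$, then $\mathrm{eff}(\hat h)\to0$ and $I(\hat h)/R_k=(n_{k-1}/n)e^{o_p(k)}$.

For the remaining results, assume in addition that

$$\log R_j=O(j\log j),\qquad k\log k=o(\log n).\tag{6}$$

A common safeguard against spuriously small bandwidths is to take the largest local minimizer. This has the same threshold, but beyond it the error is one of oversmoothing.

*Theorem 3.* Under condition (6), if $k/k^*\to\alpha\in[0,\infty]$ with $\alpha\ne1$, then

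$$\mathrm{eff}(\check h)\to\begin{cases}1,&\alpha<1,\\4^{-(1-\alpha^{-2})},&\alpha>1.\end{cases}$$

For $\alpha>1$ we also have $\check h/b\to2^{(1-\alpha^{-2})/2}$.

Full efficiency is recovered by inflating the variance term and then halving the bandwidth. Define

$$\tilde h=\tfrac12\mathop{\rm argmin}_{h>0}\{\mathrm{CV}_k(h)+(2^{2k+5}-1)V(h)\}.$$

*Theorem 4.* Under condition (6), $\mathrm{eff}(\tilde h)\to1$ and $I(\tilde h)/R_k\to0$.

*Remark 1.* The selector $\tilde h$ chooses a bandwidth for the fictitious sample size $n/2^{2k+5}$ and rescales it. That idea underlies the methods of Marron (1987) and Wang and Lindsay (2015). What is new is that it removes the threshold.

*Remark 2.* The lower limit $h\ge n^{(-1+\delta)/(k+1)}$ imposed by Härdle *et al.* (1990) does not in general prevent the failure. In corollary 1(b), if $k/k^*\to\alpha<\infty$ then $\hat h=n^{-\{\alpha^2/2+o_p(1)\}/k}$. This exceeds their limit when $\alpha^2<2(1-\delta)$.

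*Remark 3.* We do not treat other kernels, the case $\alpha=1$ of theorem 3, or orders beyond condition (5). That condition ensures that many pairs of observations lie within distance $4^{-k}$, as the normal approximation of $Q$ requires.

## 5. PROOFS

Positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $k$ or $h$. Write $D=h\,\mathrm d/\mathrm dh$, and define $h(x)$ by $y\{h(x)\}=a_k+x$. Note that $a_k\sim\frac12\log k$. Let $\xi$ be a centred stationary Gaussian process with covariance function $e^{-v^2/2}$.

The theorems follow from four lemmas, which are proved in Section 5.3.

*Lemma 1.* For every $t>0$,

(a) $E\sup_{h\ge t}(|Q|+k^{-1}|DQ|)\le C\rho(t)V(t)$,

(b) $E\sup_{h\le t}|Q/V|\le Ck^{1/2}\rho(t)$,

(c) $E\sup_{t\le h\le tk^{2/k}}|Q/V|\le C\rho(t)$.

*Lemma 2.* For every $\beta>0$ there is a random function $U$, differing from $\mathrm{CV}_k$ by a term free of $h$, such that

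$$E\sup_{h>0}\frac{|I(h)-A(h)|+|U(h)-A(h)+2Q(h)|}{A(h)+A(\beta)}\le Ck\beta^{1/2}.$$

*Lemma 3.* Let $h_1,\ldots,h_d\in[h_-,h_+]\subset(0,1]$, and put

$$Z_r=Z(h_r),\qquad Y_r=\xi(\sqrt{2k}\log h_r),\qquad\epsilon^2=h_++n^{-1}+(n^2h_-)^{-1}.$$

Let $F$ have bounded continuous derivatives up to order 3. Let $|F|_*$ be the supremum over $\mathbb R^d$ of the sum of the absolute values of all its second and third partial derivatives. Then

$$|EF(Z_1,\ldots,Z_d)-EF(Y_1,\ldots,Y_d)|\le C|F|_*(k^{-1}+d^2\epsilon).$$

*Lemma 4.* For fixed real $x$ and any sequence $\theta=1+o(1/\log k)$,

$$P\Big\{\sup_{h\le h(x)}2Q(h)/V(h)\le\theta\Big\}\to G(x).$$

In Sections 5.1 and 5.2, inequalities between random variables hold outside events whose probabilities tend to 0.

### 5.1. *Proofs of Theorems 1 and 2 and the Corollaries*

Apply lemma 2 with $\beta=\min(b,4^{-k})$. Since $B(\beta)\le V(\beta)$,

$$|I-A|+|U-A+2Q|\le k^{-1}\{A+V(\beta)\}\quad\text{for all }h.\tag{7}$$

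Put $\delta=(\log k)^{-2}$. For fixed $s$, let $\mathcal E_-(s)$ be the event that $\sup_{h\le h(s)}2Q/V\le1-\delta$, and let $\mathcal E_+(s)$ be the event that this supremum exceeds $1+\delta$. By lemma 4 their probabilities tend to $G(s)$ and $1-G(s)$. For fixed $s<s'$,

$$V\{h(s)\}/V\{h(s')\}=\{(a_k+s)/(a_k+s')\}^{2k+1}\le e^{-ck/\log k}.\tag{8}$$

*Step 1.* Fix $s$ and $\eta>0$, and suppose that $y(b)-a_k\le s-2\eta$ for large $n$. Then $\beta\ge h(s-2\eta)$. With $t=h(s-\eta)$, inequality (8) gives $V(\beta)\le V(t)/k$ and $V(t)\le V\{h(s)\}/k$.

For $h\le t$ we have $B(h)\le V(\beta)\le V(h)/k$. So by inequality (7), uniformly in $h\le t$,

$$I=\{1+O(k^{-1})\}V,\qquad U=\{1+O(k^{-1})\}V-2Q.\tag{9}$$

For $h\ge t$, inequality (7) gives $U\ge-V(\beta)-2|Q|$. Together with expression (9) at $t$ and lemma 1(a), this shows that

$$\Big|\inf_{h\ge t}U(h)\Big|=O_p\{V(t)\}=o_p[\delta V\{h(s)\}].$$

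On $\mathcal E_+(s)$, expression (9) gives $U(h)\le-\frac12\delta V\{h(s)\}$ for some $h\le h(s)$. Hence $\hat h<t$, and so

$$I(\hat h)/V(\hat h)=1+O(k^{-1}),\qquad\mathrm{eff}(\hat h)\le I(\beta)/I(\hat h)=O(k^{-1}).$$

On $\mathcal E_-(s)$, it gives $U(h)\ge\frac12\delta V\{h(s)\}$ for all $h\le h(s)$. Hence $\hat h>h(s)$.

Under the hypothesis of theorem 2 this applies to every $s$ and $\eta$. Thus

$$P\{y(\hat h)-a_k<s\}\ge G(s)-o(1),\qquad P\{y(\hat h)-a_k>s-\eta\}\ge1-G(s)-o(1),$$

which proves the limit law. Letting $s\to-\infty$ gives $I(\hat h)/V(\hat h)\to1$. This proves theorem 2.

*Step 2.* Suppose instead that $y(b)-a_k\ge s$ for large $n$. Then $\beta=b\le h(s)$ and $\rho(b)\to0$. By inequality (1), the right-hand side of inequality (7) is at most $2A/k$.

Put $b_\pm=bk^{\pm1/k}$. Lemma 1(c) at $b_-$ and lemma 1(a) at $b_+$ give $\sup_{h\ge b_-}|Q|/A=O_p\{\rho(b)\}$. So $U/A\to1$ uniformly on $h\ge b_-$.

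On $\mathcal E_-(s)$, every $h\le b_-$ satisfies

$$U(h)\ge\tfrac12\delta V(h)\ge\tfrac12\delta k^2V(b)>U(b).$$

On this event, therefore, $\hat h>b_-$ and

$$A(\hat h)\le\{1+o_p(1)\}A(b_+)=\{1+o_p(1)\}\inf A.$$

Since $I/A\to1$ uniformly in $h$, we obtain $\mathrm{eff}(\hat h)=1-o_p(1)$ on $\mathcal E_-(s)$.

Theorem 1 follows by using step 1 for every $s>x$ and step 2 for every $s<x$.

*Proof of corollary 1.* Note that $\log n=k^{*2}\log16$. For part (a), put $t=4^{-k}/k$. As $|\psi|\ge\frac12$ near 0, we have $B(t)\ge e^{-Ck}$. Also

$$\log V(t)=(k^2-k^{*2})\log16+3k\log k+O(k),$$

and $k^{*2}-k^2\ge2k\log\log n\ge4k\log k$. Hence $V(t)<B(t)$, so $b<t$ and $y(b)\ge ck$. Theorem 1 applies with $x=\infty$.

For part (b), $V(4^{-k})\ge16^{k^2}/n\ge e^{ck^2}$, whereas $B\le R_k=e^{o(k^2)}$. So $b\ge4^{-k}$ and $y(b)=O(1)$. By theorem 2, $\hat h\le4^{-k}$ and $I(\hat h)\ge\frac12e^{ck^2}$.

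*Proof of corollary 2.* By scaling, take the variance to be 1. Then $R_0=1/(2\sqrt\pi)$ and

$$V/R_k=n^{-1}h^{-2k-1},\qquad B/R_k=E(1-e^{-h^2\zeta/2})^2,$$

where $\zeta$ is gamma distributed with shape $k+\frac12$. For $h\le1$ the second expression lies between $ch^4$ and $Ck^2h^4$. Hence $b\sim n^{-1/(2k+5)}$ and

$$y(b)/a_k\sim(n/n_k)^{1/(2k+5)}.$$

Theorem 1 gives the two efficiencies. In the second case theorem 2 gives

$$I(\hat h)/R_k=n^{-1}(4\sqrt2\cdot4^k\log k)^{2k+1}e^{o_p(k)}=(n_{k-1}/n)e^{o_p(k)}.$$

### 5.2. *Proofs of Theorems 3 and 4*

The sequence $\log R_j$ is convex. Under condition (6), therefore,

$$\log(R_{j+1}/R_j)\le j^{-1}\log(R_{2j}/R_j)=O(\log j).$$

Also $(1-\kappa)^2=z^2/4+O(z^3)$ and $D(1-\kappa)^2=2z\kappa(1-\kappa)=z^2+O(z^3)$. So there is a constant $\nu>0$ such that, uniformly in $h\le h^\dagger=k^{-\nu}$,

$$B(h)\sim\tfrac14h^4R_{k+2},\qquad DB(h)\sim4B(h).\tag{10}$$

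Since $V(h^\dagger)/B(h^\dagger)=n^{-1}e^{O(k\log k)}\to0$, we have $b<h^\dagger$. Then $b^{2k+5}=n^{-1}e^{O(k\log k)}$, so

$$\log b\sim-(\log n)/(2k).\tag{11}$$

In particular, $b$ tends to 0 faster than any power of $1/k$. Lemma 2 with $\beta=b$, together with inequality (1), gives uniformly in $h$

$$I=\{1+o_p(1)\}A,\qquad U=\{1+o_p(1)\}A-2Q,\qquad\mathrm{eff}=\{1+o_p(1)\}B(b)/A.\tag{12}$$

*Proof of theorem 3.* By expression (11),

$$\tau_n:=\max\{1,(4^kb)^{1/(4k)}\}\to\tau:=\max\{1,2^{(1-\alpha^{-2})/2}\}.$$

Fix a small $\eta>0$ and put $t=(1+\eta)\tau_nb$. We first show that $\mathrm{CV}_k$ is strictly increasing on $[t,\infty)$, so that $\check h\le t$. By equation (4),

$$\{1+\rho(t)\}V(t)\le C(1+\eta)^{-2k}B(b).\tag{13}$$

The function $S^*(h)=\int(1+z^2)\kappa^2|\psi_n-\psi|^2\mathrm d\mu$ decreases in $h$, and $ES^*(t)\le Ck^2V(t)$. Moreover $|DS|\le S^*$, and $|DL|\le4(BS^*)^{1/2}$ by the Cauchy–Schwarz inequality. Expressions (3), (10) and (13) and lemma 1(a) now give $D\,\mathrm{CV}_k=\{4+o_p(1)\}B$ uniformly on $[t,h^\dagger]$.

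For $h\ge h^\dagger$, use the following consequence of equation (2):

$$D\,\mathrm{CV}_k\ge2\int z\kappa\{(1-\kappa)|\psi_n|^2-(n-1)^{-1}\}\,\mathrm d\mu.$$

At least nine-tenths of the sample lies in a fixed bounded interval, so $|\psi_n|\ge\frac12$ on a fixed interval $[-c_0,c_0]$. Restricting the positive term to $|\omega|\le c_0h^\dagger/h$ gives

$$h^{2k+1}D\,\mathrm{CV}_k\ge e^{-Ck\log k}-n^{-1}e^{Ck\log k}>0.$$

This proves that $\check h\le t$.

Suppose that $\alpha<1$, so that $\tau_n=1$ eventually. Corollary 1(a) gives $A(\hat h)/B(b)\to1$. Thus $V(\hat h)\le2V(b)$, so $\hat h\ge\{1-o(1)\}b$ and $B(\hat h)\ge\{1-o(1)\}B(b)$. It follows that $V(\hat h)=o_p\{B(b)\}$. Since $\hat h\le\check h\le(1+\eta)b$,

$$A(\check h)\le\{(1+\eta)^4+o_p(1)\}B(b).$$

As $\eta$ is arbitrary, $\mathrm{eff}(\check h)\to1$.

Suppose that $\alpha>1$, so that $\tau>1$. Fix $d$ distinct numbers $\lambda_r\in[1-2\eta,1-\eta]$ and put $h_r=\lambda_r\tau_nb$. By lemma 3 the $Z(h_r)$ converge jointly to independent standard normal variables. So, with limiting probability at least $1-(0.9)^d$, some $r$ has $Z(h_r)<-1$. For this $r$, expressions (4) and (12) give

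$$U(h_r)\ge\rho(h_r)V(h_r)\ge c(1-\eta)^{-2k}B(b),$$

whereas $U(t)=O_p\{B(b)\}$. The minimum of $\mathrm{CV}_k$ over $[h_r,\infty)$ is then attained at an interior point, so $\check h>h_r$.

Letting $d\to\infty$ and $\eta\to0$ gives $\check h/b\to\tau$. Hence $V(\check h)/B(b)\to0$ and $B(\check h)/B(b)\to\tau^4$. By expression (12), $\mathrm{eff}(\check h)\to\tau^{-4}$.

*Proof of theorem 4.* As $h\to\infty$, the penalized criterion is asymptotic to $\{n(1-2^{k+3/2})+2^{2k+5}-1\}V(h)$. This is negative for large $n$, so a minimizer exists.

Put $\tilde A=B+2^{2k+5}V$. Because $B(b)=2^{2k+1}V(2b)$, we have $\tilde A(h)\ge2^{2k+1}V(h\wedge2b)$ for all $h$. Lemma 1 at $t=2b$ gives

$$\sup_h|Q(h)|/V(h\wedge2b)=O_p(k^{1/2}2^k).$$

By expression (12), the penalized criterion is therefore $\{1+o_p(1)\}\tilde A$ uniformly in $h$, apart from a term free of $h$.

Now $\tilde A(2h)=B(2h)+16V(h)\le16A(h)$, so $\tilde A(2\tilde h)\le\{16+o_p(1)\}B(b)$. This forces $2\tilde h\le h^\dagger$. Expression (10) then gives $\tilde A(2\tilde h)=\{16+o_p(1)\}A(\tilde h)$, and hence $\mathrm{eff}(\tilde h)\to1$. Finally, $B(b)/R_k\le b^4R_{k+2}/R_k\to0$.

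### 5.3. *Proofs of the Lemmas*

Since all $R_j$ are finite, $\psi$ is integrable and $f$ is bounded. The density $p$ of $X_1-X_2$ is Lipschitz and satisfies $p\le p(0)=R_0$. Let $\|\cdot\|$ denote the $L^2$-norm of a random variable.

For a real, even, rapidly decreasing function $w$, put $g(x)=\int we^{\mathrm i\omega x}\mathrm d\mu$ and

$$g^\circ(x,x')=g(x-x')-(g*f)(x)-(g*f)(x')+E(g*f)(X_1).$$

Then $\int w\ell\,\mathrm d\mu$ is twice the centred sample mean of $(g*f)(X_i)$. Also $\int wq\,\mathrm d\mu=N^{-1}\sum_{i<j}g^\circ(X_i,X_j)$, and the summands are uncorrelated. By Parseval's identity,

$$\Big\|\int w\ell\,\mathrm d\mu\Big\|^2\le\frac Cn\int w^2\omega^{2k}|\psi|^2\mathrm d\mu,\qquad\Big\|\int wq\,\mathrm d\mu\Big\|^2\le\frac{R_0}N\int w^2\omega^{2k}\mathrm d\mu.\tag{14}$$

*Proof of lemma 1.* Under the probability measure proportional to $\kappa^2\omega^{2k}\mathrm d\mu$, the variable $z$ is gamma distributed with shape $2k+\frac12$. We have

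$$D\kappa=-z\kappa,\qquad D^2\kappa=(z^2-2z)\kappa,\qquad D(\kappa/V)=(2k+1-z)\kappa/V.$$

So inequality (14) gives

$$\|D^jQ\|\le Ck^j\rho V\quad(j=0,1,2),\qquad\|D(Q/V)\|\le Ck^{1/2}\rho.\tag{15}$$

Since $q$ is bounded, $Q$ and $DQ$ vanish as $h\to\infty$. For $j=0,1$, therefore, $\sup_{h\ge t}|D^jQ|\le\int_t^\infty|D^{j+1}Q|\,\mathrm dh/h$. Part (a) follows because $\rho V\propto h^{-2k-1/2}$.

For parts (b) and (c), bound the supremum by $|Q(t)/V(t)|$ plus the integral of $|D(Q/V)|\,\mathrm dh/h$ over the range concerned, and use $\rho\propto h^{1/2}$.

*Proof of lemma 2.* Take $U=B+S+L-L(\beta)-2Q$, and put

$$W(h)=B(h\vee\beta)+V(h\wedge\beta)\le A(h)+A(\beta).$$

By equations (3), it is enough to bound $L-L(\beta)$, $M$ and $S-V$ relative to $W$.

Each of $M$, $DM$ and $DL$ has the form $\int w\ell\,\mathrm d\mu$ with $|w|\le2(1+z)\kappa(1-\kappa)$, because $z\le(2+z)(1-\kappa)$. Stirling's formula gives $\sup_\omega(1+z)^2\kappa^2\omega^{2k}\le Ck^2nhV$. Hence, by inequality (14),

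$$\|M\|+\|DM\|+\|DL\|\le Ck(hVB)^{1/2}.$$

If $t$ lies between $h$ and $\beta$, then $W(t)\le W(h)$. Also $\{V(t)B(t)\}^{1/2}/W(t)\le\min\{1,(\beta/t)^{k+1/2}\}$. Therefore

$$E\sup_h\frac{|L(h)-L(\beta)|}{W(h)}\le\int_0^\infty\frac{\|DL(t)\|}{W(t)}\frac{\mathrm dt}t\le Ck\beta^{1/2}.$$

The same bound holds for $M-M(\beta)$, and $\|M(\beta)\|\le Ck\beta^{1/2}W(\beta)$.

Finally, $|\psi_n-\psi|^2=(1-n^{-1})q+n^{-2}\sum_j|\eta_j|^2$, where $\big||\eta_j|^2-1\big|\le3|\psi|$. Since $\sup_\omega\kappa^2\omega^{2k}\le CnhV$,

$$|S(h)-V(h)|\le|Q(\sqrt2h)|+ChV(h).$$

Here $hV(h)\le\beta V(h\wedge\beta)$. By lemma 1 at $t=\sqrt2\beta$ and equation (4),

$$E\sup_h|Q(\sqrt2h)|/V(h\wedge\beta)\le C2^{-k}k^{1/2}\rho(\sqrt2\beta)\le C(k\beta)^{1/2}.$$

*Proof of lemma 3.* We use the method of exchangeable pairs; see Reinert and Röllin (2009), and Döbler and Peccati (2017) for degenerate $U$-statistics. The moments which arise are those of Hall (1984).

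Take $w=\kappa$ at $h=h_r$ in the definition of $g$. Put $\gamma_r=g/(R_0\int g^2)^{1/2}$ and $H_r=\gamma_r^\circ$. Then

$$Z_r=N^{-1/2}\sum_{i<j}H_r(X_i,X_j).$$

By Stirling's formula $\sup|\gamma_r|\le Ch_r^{-1/2}$, and the Fourier transform satisfies $\sup|\hat\gamma_r|\le Ch_r^{1/2}$. As $\psi$ is integrable, $H_r(x,x')=\gamma_r(x-x')+O(h_r^{1/2})$ uniformly. Thus

$$\sup|H_r|\le Ch_-^{-1/2},\qquad\sup_xEH_r(x,X_1)^2\le C.\tag{16}$$

As an integral operator on $L^2(f)$, $H_r$ has norm at most $\sup f\,\sup|\hat\gamma_r|$. So the kernel $J_{rs}(x,x')=EH_r(X_1,x)H_s(X_1,x')$ of the product of two such operators satisfies

$$EJ_{rs}(X_1,X_2)^2\le Ch_+.\tag{17}$$

Next consider the covariances. The derivative of $\hat\gamma_r$ is $(2k-z)\omega^{-1}\hat\gamma_r$. Under the gamma law used in lemma 1, $E\{(2k-z)^2/z\}=1+(8k-2)^{-1}$. Hence $\int x^2\gamma_r^2\le Ch_r^2$, and

$$EZ_rZ_s=\int\gamma_r\gamma_sp+O(h_+^{1/2})=R_0\int\gamma_r\gamma_s+O(h_+^{1/2}).$$

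With $v=\log(h_r/h_s)$, direct integration gives $R_0\int\gamma_r\gamma_s=(\cosh v)^{-2k-1/2}$. This equals $e^{-kv^2}+O(k^{-1})$ uniformly in $v$. Indeed $\log\cosh v=v^2/2+O(v^4)$ and $\log\cosh v\ge v^2/3$ for $|v|\le1$, and both functions are exponentially small in $k$ elsewhere. Writing $\Sigma_{rs}=EY_rY_s$, we have

$$|EZ_rZ_s-\Sigma_{rs}|\le C(k^{-1}+\epsilon).\tag{18}$$

Let $\Delta_i$ be the change in $\mathbf Z=(Z_1,\ldots,Z_d)$ when $X_i$ is replaced by an independent copy, and let $\mathcal X$ denote the original sample. Then $\sum_iE(\Delta_i|\mathcal X)=-2\mathbf Z$. Define

$$T_{rs}=\frac14\sum_iE(\Delta_{ir}\Delta_{is}|\mathcal X)=\frac1{4N}\sum_i\sum_{j,l\ne i}\{H_r(X_i,X_j)H_s(X_i,X_l)+J_{rs}(X_j,X_l)\}.$$

Its mean is $EZ_rZ_s$. Split it into three parts.

(a) The terms with $j=l$ form a $U$-statistic of order 2. By inequalities (16), its first-order projections are bounded and its kernel has second moment at most $C/h_-$. Its variance is at most $C\{n^{-1}+(n^2h_-)^{-1}\}$.

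(b) For $j\ne l$, the kernel $H_r(X_i,X_j)H_s(X_i,X_l)-J_{rs}(X_j,X_l)$ has mean 0 in each argument and a bounded second moment. Its contribution has variance at most $C/n$.

(c) The remaining terms $2J_{rs}(X_j,X_l)$, $j\ne l$, have mean 0 in each argument. By inequality (17), their contribution has variance at most $Ch_+$.

With inequality (18), this gives $E\max_{r,s}|T_{rs}-\Sigma_{rs}|\le C(k^{-1}+d^2\epsilon)$.

Given $X_i$ and its copy, $\Delta_{ir}$ is a sum of independent centred variables. So $E\Delta_{ir}^2\le C/n$ and $E\Delta_{ir}^4\le Cn^{-4}(n^2+n/h_-)$. By the Cauchy–Schwarz inequality, $\sum_iE\max_r|\Delta_{ir}|^3\le Cd\epsilon$.

With $\mathbf Y=(Y_1,\ldots,Y_d)$, put

$$\Psi(\mathbf x)=-\int_0^\infty\big[EF\{e^{-t}\mathbf x+(1-e^{-2t})^{1/2}\mathbf Y\}-EF(\mathbf Y)\big]\mathrm dt.$$

This satisfies $|\Psi|_*\le|F|_*$ and solves Stein's equation

$$F(\mathbf x)-EF(\mathbf Y)=\sum_{r,s}\Sigma_{rs}\partial_{rs}\Psi(\mathbf x)-\mathbf x\cdot\nabla\Psi(\mathbf x).$$

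Taylor expansion of the identity $\sum_iE\{\Psi(\mathbf Z+\Delta_i)-\Psi(\mathbf Z)\}=0$ gives

$$E\,\mathbf Z\cdot\nabla\Psi(\mathbf Z)=E\sum_{r,s}T_{rs}\partial_{rs}\Psi(\mathbf Z)+O(|F|_*d\epsilon).$$

Substitution in Stein's equation proves the lemma.

*Proof of lemma 4.* Put $h_-=4^{-k}k^{-2}$. By lemma 1(b), $\sup_{h\le h_-}|Q/V|\to0$. It remains to find the limit of $P(\Xi\le0)$, where

$$\Xi=\sup_{h_-\le h\le h(x)}\{Z(h)-\theta/\rho(h)\}.$$

Let $\Xi'$ be the same supremum with $\xi(\sqrt{2k}\log h)$ in place of $Z(h)$.

The range has length $O(\log k)$ in $\log h$, and on it $c(\log k)^{1/2}\le1/\rho\le Ck$. Using inequalities (15), both processes under the supremum have $D$-derivatives with $L^2$-norm at most $Ck$. Take a grid $h_1,\ldots,h_d$ with spacing $k^{-3}$ in $\log h$, so that $d=O(k^3\log k)$. By the Cauchy–Schwarz inequality, restricting to the grid changes either supremum by $O_p\{(k^{-1}\log k)^{1/2}\}$.

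We smooth the maximum as in Chernozhukov *et al.* (2013). Put $\sigma=1/\log k$, $\lambda=\sigma^{-1}\log d$ and

$$m(\mathbf x)=\lambda^{-1}\log\sum_r\exp[\lambda\{x_r-\theta/\rho(h_r)\}].$$

This exceeds $\max_r\{x_r-\theta/\rho(h_r)\}$ by between 0 and $\sigma$. The absolute values of its partial derivatives of orders 1, 2 and 3 sum to at most $1$, $2\lambda$ and $6\lambda^2$ respectively. So $F=\chi(m/\sigma)$ has $|F|_*=O(\log^6k)$ for any fixed smooth step function $\chi$.

By condition (5), $\epsilon\le e^{-ck}$ in lemma 3. Applying that lemma with $\chi$ decreasing from 1 to 0 on $[1,2]$, and again on $[-2,-1]$, gives

$$P(\Xi'\le-3\sigma)-o(1)\le P(\Xi\le0)\le P(\Xi'\le3\sigma)+o(1).$$

On the range considered, $\sigma\rho=o(1/\log k)$ uniformly, and $1/\rho=(2y)^{1/2}\{1+O(k^{-1})\}$. Both perturbations can be absorbed into $\theta$. It is therefore enough to prove, for every $\theta=1+o(1/\log k)$, that

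$$P\big[\xi(\sqrt{2k}\log h)\le\theta\{2y(h)\}^{1/2}\text{ for }h_-\le h\le h(x)\big]\to G(x).\tag{19}$$

Put $a=a_k+x$, $T=\sqrt{2k}/a$ and $h=h(x)e^{-v/a}$. By stationarity and reversibility, the probability in expression (19) equals

$$P\{\xi(Tv)\le u(v)\text{ for }0\le v\le v_n\},$$

where $v_n\to\infty$ and $u(v)^2/2=\theta^2ae^{v/a}$. By the choice of $a_k$,

$$(T/2\pi)e^{-u(v)^2/2}\to e^{-x-v}$$

for each $v$. For large $n$, the left-hand side is at most $Ce^{-v/2}$ for all $v\ge0$.

Rice's formula gives $P(\sup_{[0,T]}\xi>u)\le(1+T/2\pi)e^{-u^2/2}$ for $u>0$. Summing over unit intervals of $v$, the probability that the boundary is exceeded at some $v\ge v_0$ is at most $Ce^{-v_0/2}$.

On $[0,v_0]$ we use the following consequence of the Poisson limit theorem for upcrossings of several levels (Leadbetter *et al.*, 1983, chapter 9). Let a standardized stationary Gaussian process have a covariance function which is $1-v^2/2+o(v^2)$ at 0 and $o(1/\log v)$ at infinity. Let $K_1,\ldots,K_m$ be disjoint bounded intervals, and suppose that $T\to\infty$ and $(T/2\pi)e^{-u_j^2/2}\to p_j\in(0,\infty)$. Then the probability that the process stays below $u_j$ on $TK_j$ for every $j$ tends to $\exp(-\sum_jp_j|K_j|)$.

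Bound the increasing function $u(v)$ above and below by step functions on a partition of $[0,v_0]$, and apply this result. Refining the partition and then letting $v_0\to\infty$ shows that the probability in expression (19) tends to

$$\exp\Big(-\int_0^\infty e^{-x-v}\,\mathrm dv\Big)=G(x).$$

This proves lemma 4, and with it the theorems.
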